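# Optimal Rates for Content Popularity Prediction from Balanced User Groups with Nonnegative Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jiang et al. predict content popularity in fog radio access networks by dividing the users into $S$ groups, summing logistic preference scores within each group, and fitting one nonnegative weight per group. We determine, up to constant factors, the worst-case normalized mean-square error (MSE) of the best grouping. The setting is noise-free, the number of content features is unrestricted, and the number of users $N$ is at least a fixed power of $S$. Suppose that activity levels lie in $[1/2,3/2]$ and are 1-Lipschitz in a $D$-dimensional context. A deterministic partition based on contexts alone can have error of order $S^{-2/D}$. Among partitions whose groups all hold at least $N/S$ users, the optimal order is $S^{-1-2/D}$ for $D\le4$ and $S^{-4/(D-2)}(\ln S)^{-2D/(D-2)}$ for $D\ge5$. The slowdown for $D\ge5$ disappears if either the size constraint or the sign constraint is removed. We also find the optimal order for arbitrary activity levels in $[1-\theta,1+\theta]$. For fixed $\theta$ it is $(\ln S)^{-2}$, whereas the group averages used in microaggregation cannot beat $(\ln S)^{-1}$.**

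***Index Terms*—F-RAN, popularity prediction, user clustering, minimax error, microaggregation.**

## I. Introduction

In a fog radio access network (F-RAN), an access point chooses what to cache from a prediction of content popularity. One model parameter per user is too expensive, so users are usually grouped. In [2] and [3], popularity is learned on the cells of a partitioned context space. In [1], Jiang et al. learn a logistic preference model for each user, split the context space into $S$ cells, and sum the preference scores in each cell. Their prediction is a combination of these sums, with weights defined by nonnegative least squares and trained by federated learning.

The analysis in [1] concerns how fast training approaches the least-squares optimum. It does not ask how good that optimum is. The answer depends on the grouping, and no training algorithm can change it. We ask how far the grouping can be improved. Our main case is that of large groups, so that no model input describes only a few users.

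The closest earlier results concern microaggregation, which replaces each record by the mean of its group. In [4], any distribution on a Euclidean unit ball is divided into $S$ groups while losing only $O(\sqrt{\ln\ln S/\ln S})$ of its covariance in Frobenius norm. In [5], this is improved to the optimal $O(1/\sqrt{\ln S})$. Covariance loss controls the predictor of [1] when each weight is the average activity of its group, but it does not capture the gain from fitting the weights. In [6], groups of a minimum size are designed for a different task, regression from aggregated responses. In [7] and [8], quadrature rules with positive weights are studied, with single points as nodes. In [9], points of a zonotope are sampled so as to approximate its support function within a factor that depends on the dimension. Here the groups must be large and disjoint, one grouping must serve all activity levels, and the bounds must not depend on the size of the library. To our knowledge, the optimal error under these requirements was not known.

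Our contributions, for the noise-free model of Section II and a polynomially large number of users, are as follows.

1) For activity levels in $[1-\theta,1+\theta]$ and at most $S$ groups of at least $N/G$ users, we show that the minimax error has order $\theta^4/[\ln G\cdot\ln(1+\theta^2S/\ln G)]$.
2) For Lipschitz activity levels in $[1/2,3/2]$ and groups of at least $N/S$ users, we find the minimax order in every context dimension $D$. Its form changes between $D=4$ and $D=5$.
3) For the same Lipschitz class, we show that deterministic context partitioning, as in [1], cannot guarantee better than $S^{-2/D}$, and that no linear predictor with $S$ parameters can guarantee better than $S^{-1-2/D}$. The latter rate is attained once either constraint is dropped.

Several tools are borrowed. Decomposing a distribution into the posteriors of a Gaussian channel is due to Eldan [10], in the form given by El Alaoui and Montanari [11]. Random assignment of points to groups appears in [5]. The direction used in our lower bound comes from the estimate of Gluskin [12] and Carl and Pajor [13]. Sharing parameters among dyadic scales is standard in the theory of widths [14].

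Section II gives the model and Section III the grouping policy. Section IV states the optimal rates, Section V compares them with other policies, and Section VI concludes. The proofs are in the appendices.

## II. System Model

There are $N$ users and $I$ contents. User $u$ has context $\zeta_u\in[0,1]^D$ and preference $w_u\in\mathbb R^J$, and content $i$ has features $\chi_i\in[0,1]^J$. We call these data an *instance*. As in [1], the score of $u$ for $i$ is $f_{u,i}=1/(1+e^{-w_u^T\chi_i})$.

User $u$ also has an activity level $\alpha(u)\ge0$. We take the request volume of content $i$ to be $req_i=\sum_u\alpha(u)f_{u,i}$ and put $W=\sum_ireq_i$. For a partition $\mathcal P=\{\Theta_s\}$ of the users, the popularity and the predictor of [1] are

$$p_i=\frac{req_i}{W},\qquad \hat p_i=\frac1W\sum_sa_s\sum_{u\in\Theta_s}f_{u,i}.\tag{1}$$

This request model is our formalization of the reading of $a_s$ as an activity level in [1]. It makes the predictor exact when activity is constant on each group.

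Write $\mu(\phi)=N^{-1}\sum_u\phi(u)$ for an average over users. Let $t_u=I^{-1/2}(f_{u,i})_{i\le I}$ and $\bar t=\mu(t)$. Then $\|t_u\|\le1$ and $\|t_u-t_{u'}\|\le1$. The *normalized MSE* is

$$\Big(\frac WN\Big)^2\frac1I\sum_i(p_i-\hat p_i)^2=\Big\|\mu(\alpha t)-\sum_sa_s\,\mu(1_{\Theta_s}t)\Big\|^2.\tag{2}$$

Let $\mathcal E(\mathcal P,\alpha)$ be the minimum of the right side over $a_s\ge0$, which is the optimization problem of [1]. Let $\mathcal E^\pm(\mathcal P,\alpha)$ be its minimum over real weights.

Let $1\le S\le G\le N$ be integers with $G\ge2$, and put $L=\ln G$. A partition is *$(S,G)$-admissible* if it has at most $S$ groups, each with at least $N/G$ users. It is *balanced* if it is $(S,S)$-admissible. The size floor is the anonymity requirement of microaggregation. The algorithm of [1] stops splitting small cells but imposes no floor, so Section V also treats that case.

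We consider two classes of activity levels.

- $\mathcal A_\theta$, for $0<\theta\le1$, contains every $\alpha$ with values in $[1-\theta,1+\theta]$.
- $\mathcal A_{\rm Lip}$ contains every $\alpha(u)=\phi(\zeta_u)$ with $\phi:[0,1]^D\to[1/2,3/2]$ being 1-Lipschitz in the maximum norm.

The partition may depend on the instance but not on $\alpha$. Thus the minimax error is

$$\mathcal M(\mathcal A;S,G,N)=\sup_{\text{instance}}\ \min_{\mathcal P\ (S,G)\text{-admissible}}\ \sup_{\alpha\in\mathcal A}\mathcal E(\mathcal P,\alpha),$$

where the first supremum includes all $I$ and $J$.

For $y\in\mathbb R^I$, put

$$Z_y(u)=\langle y,t_u\rangle,\qquad b_y=-\mu(Z_y),\qquad X_y=Z_y+b_y.$$

Let $\mathcal Y$ be the set of $y$ with $\|y\|\le1$ and $\mu(1_{\Theta_s}Z_y)\le0$ for every group. On $\mathcal Y$ we have $b_y\ge0$, $|Z_y|\le1$ and $|X_y|\le1$. The dual formula for the distance to a closed convex cone gives

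$$\sqrt{\mathcal E(\mathcal P,\alpha)}=\max_{y\in\mathcal Y}\mu(\alpha Z_y).\tag{3}$$

The same formula holds for $\mathcal E^\pm$ with the group constraints replaced by equalities.

We write $x_+=\max\{x,0\}$. The positive constants $c,C$, and those implied by $\asymp$, are absolute, except that they may depend on $D$ in statements about $\mathcal A_{\rm Lip}$.

## III. Proposed User Grouping Policy

### A. Policy Description

A *profile* is a function $g\ge0$ on the users with $\mu(g)=1$. It describes a fractional group with centroid $\mu(gt)$. The policy has three steps.

(1) *Profile generation*: Channel profiles are drawn to handle small, irregular variations of activity. For $\mathcal A_{\rm Lip}$, context profiles are added to handle larger and smoother variations.

(2) *Profile rounding*: The profiles are turned into disjoint groups of the required size.

(3) *Weight fitting*: The weights are obtained by nonnegative least squares.

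We describe rounding first, since it determines what the profiles must satisfy.

### B. Profile Rounding

For profiles $g_1,\dots,g_r$ with $r\le S/8$, define the *load* $\Sigma=\sum_sg_s$ and the *overload* $\Lambda=\mu((\Sigma-G/4)_+)$.

**Algorithm 1** Profile Rounding

1. Independently, each user $u$ with $\Sigma(u)\le G/2$ joins at most one candidate set, choosing $C_s$ with probability $2g_s(u)/G$.
2. Put $M=\lceil N/G\rceil$. From each $C_s$ with $|C_s|\ge M$, take a uniformly random $M$-subset as a group $\Theta_s$.
3. All remaining users form one more group.

Step 2 uses at most $N/4$ users, so the result is $(S,G)$-admissible. If $S=G$ divides $N$, the last group can be cut further to give exactly $S$ equal groups, and this cannot increase the error.

*Lemma 1:* Let $R=\max_{y\in\mathcal Y}\sum_s[\mu(g_sZ_y)]_+$. Given the profiles,

$$\mathbb ER\le6\Lambda+4r\sqrt{G/N}.$$

*Lemma 2:* Suppose that $r'$ of the profiles are independent copies of a random profile $g$ with $\mathbb E\|\mu(gt)-\bar t\|^2\le\vartheta^2$. Let

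$$\Delta=\sup\{\mathbb E_g[\mu(gZ_y)]_+:\ y\in\mathcal Y,\ b_y\le\vartheta\},$$

where $\mathbb E_g$ averages over a fresh copy of $g$. Then $\mathbb E\Delta\le4\vartheta/\sqrt{r'}+\mathbb ER/r'$.

*Proof:* Both lemmas are proved in Appendix A.

### C. Channel Profiles

Given $\theta\in(0,1]$, put $n=\max\{1,\lfloor1/(128\theta^2)\rfloor\}$ and $\lambda=\sqrt{L/28}$. Note that $1/(256\theta^2)\le n\le1/\theta^2$. Independently draw uniform users $U_1,\dots,U_n$ and a standard Gaussian vector $\xi\in\mathbb R^I$. The *channel profile* is defined by

$$Y=\lambda\sum_{l=1}^nt_{U_l}+\xi,\qquad g(u)=N\Pr(U_1=u\mid Y).\tag{4}$$

The noise spreads the profile over many users. The sum over $n$ users matches the displacement of its centroid to $\theta$. Define

$$\Phi(\theta)=\frac{\theta^4}{L\ln(1+\theta^2S/L)}.\tag{5}$$

Since $\frac12\min\{x,1\}\le\ln(1+x)\le x$, we have

$$\theta^2/S\le\Phi(\theta)\le2\theta^2/S+2\theta^4/L.\tag{6}$$

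*Lemma 3:* Let $S\ge16$, and let the input of Algorithm 1 include $\lfloor S/16\rfloor$ independent channel profiles with total load $\Sigma_c$.

1) $\mathbb E\,\mu((\Sigma_c-G/8)_+)\le CG^{-2}$.
2) Let $\Gamma=\max_{y\in\mathcal Y}\{\theta\mu(|Z_y|)-b_y\}$. If $\mathbb ER\le C_1\theta\sqrt S$, then $\mathbb E\Gamma\le C(1+C_1)\sqrt{\Phi(\theta)}$.

*Proof:* See Appendix B.

### D. Context Profiles

Here $G=S$, and $S$ is large. At level $j$, divide $[0,1]^D$ into $T_j=2^{jD}$ cubes of side $2^{-j}$. Identify a cube $Q$ with the set of its users, and write $\mu(Q)=\mu(1_Q)$. With $\kappa_j=1/(8T_j)$, define

$$h_Q=\frac{1_Q+\kappa_j}{\mu(Q)+\kappa_j},\qquad\nu_j(Q)=\frac89\big(\mu(Q)+\kappa_j\big).\tag{7}$$

Each $h_Q$ is a profile, at most $1+8T_j$ on $Q$ and at most $1$ elsewhere. Also, $\nu_j$ is a probability distribution and $\sum_Q\nu_j(Q)h_Q\equiv1$. A *level-$j$ profile* is the average of $h_{Q_1},\dots,h_{Q_{n_j}}$, where the cubes are drawn independently from $\nu_j$.

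Let $j_0$ be the largest $j$ with $T_j\le S/200$. For $\mathcal A_{\rm Lip}$, the input of Algorithm 1 consists of

- the profiles $h_Q$ of all cubes at level $j_0$;
- $r_j$ level-$j$ profiles for each $j_0<j\le j_1$;
- $\lfloor S/16\rfloor$ channel profiles with $\theta=8\cdot2^{-j_1}$.

All draws are independent. The parameters are in Table I, where $\eta=10^{-4}$, $H=576/\eta$, and $c_1\le1$ is a small constant fixed in Appendix D.

TABLE I. PARAMETERS OF THE CONTEXT PROFILES.

| $D$ | $j_1$ | $n_j$ | $r_j$ |
|---|---|---|---|
| $1,2$ | $j_0$ | not used | not used |
| $3,4$ | largest $j$ with $2^j\le S^{5/12}$ | $\lceil T_jS^{-0.9}\rceil$ | $\lfloor S/(256(j-j_0)^2)\rfloor$ |
| $\ge5$ | largest $j$ with $2^{j(D-2)}\le c_1SL$ | $\lceil HT_j/S+L\rceil$ | $\lfloor S^{1-\eta}\rfloor$ |

### E. Computational Complexity

Rounding and the context profiles take polynomial time. For $\theta>1/16$ we have $n=1$, and (4) is the softmax $g(u)\propto\exp(\lambda\langle Y,t_u\rangle-\lambda^2\|t_u\|^2/2)$, which costs $O(NI)$ operations. For smaller $\theta$, direct evaluation of (4) sums over $N^{n-1}$ tuples per user. In that range, which includes the policy for $\mathcal A_{\rm Lip}$, we prove that a good partition exists but do not claim an efficient algorithm.

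## IV. Performance Analysis

*Theorem 1:* For all $0<\theta\le1$ and all integers $1\le S\le G$ with $G\ge2$,

$$\mathcal M(\mathcal A_\theta;S,G,N)\le C\,\Phi(\theta)\quad\text{if }N\ge G^3,$$

$$\mathcal M(\mathcal A_\theta;S,G,N)\ge c\,\Phi(\theta)\quad\text{if }N\ge CGS.$$

*Proof:* See Appendix C.

For balanced groups, the error has order $\theta^2/S$ as long as $\theta^2\le(\ln S)/S$. For fixed $\theta$ and large $S$, its order is $\theta^4/\ln^2S$. Hence, when activity varies by a constant factor in ways that the contexts do not explain, a guaranteed error of $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-1/2}))$ balanced groups.

*Theorem 2:* Fix $D\ge1$. For all sufficiently large $S$ and all $N\ge S^7$,

$$\mathcal M(\mathcal A_{\rm Lip};S,S,N)\asymp\begin{cases}S^{-1-2/D},&D\le4,\\[2pt]S^{-4/(D-2)}(\ln S)^{-2D/(D-2)},&D\ge5.\end{cases}\tag{8}$$

*Proof:* See Appendix D.

The second exponent has an informal explanation. Activity can vary freely by $\theta$ across about $\theta^{-D}$ contexts, and a balanced group must mix at least $\theta^{-D}/S$ of them. For generic preferences, mixing shrinks the distance from the group centroid to $\bar t$ to about $(S\theta^D)^{1/2}$. Nonnegative weights cannot undo this shrinkage. It becomes an obstacle once that distance falls below $\theta$, that is, once $\theta^{D-2}<1/S$. The error of about $\theta^4$ in Theorem 1 then applies, and it exceeds $S^{-1-2/D}$ exactly when $D\ge5$.

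## V. Comparison with Other Policies

*Theorem 3:* Fix $D\ge1$ and let $S$ be sufficiently large.

1) *Contexts alone.* If $N\ge8S$, there are contexts with the following property. For every partition into at most $S$ groups, some preferences, contents and $\alpha\in\mathcal A_{\rm Lip}$ give $\mathcal E^\pm\ge cS^{-2/D}$.
2) *Any linear predictor.* If $N\ge400(S+2)$, there is an instance such that, for every subspace $V\subset\mathbb R^I$ of dimension at most $S$, some $\alpha\in\mathcal A_{\rm Lip}$ has $\operatorname{dist}(\mu(\alpha t),V)^2\ge cS^{-1-2/D}$.
3) *One constraint removed.* Every instance has a partition into at most $S$ groups, of unrestricted sizes, with $\mathcal E\le CS^{-1-2/D}$ on $\mathcal A_{\rm Lip}$. If $N\ge S^{2D+7}$, it also has a balanced partition with $\mathcal E^\pm\le CS^{-1-2/D}$ on $\mathcal A_{\rm Lip}$.
4) *Group averages.* Let $k=\lceil4\ln S\rceil$ and let $2^k$ divide $N$. Suppose that $a_s$ is the average of $\alpha$ over $\Theta_s$. There is an instance such that, for every partition into at most $S$ groups, some $\alpha\in\mathcal A_\theta$ makes (2) at least $\theta^2/(64k)$.

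*Proof:* See Appendix E.

Part 1 applies to every deterministic rule that sees only the contexts, including Algorithm 1 of [1]. The experiments in [1] use $D=2$. There, Theorem 2 improves the worst-case order from $S^{-1}$ to $S^{-2}$ with the same form of predictor, and Part 2 shows that no linear predictor can go further.

Part 3 shows that the slowdown for $D\ge5$ needs both constraints. Its first partition uses only contexts and randomness, so determinism matters in Part 1.

Part 4 applies to every microaggregation scheme, including those of [4] and [5]. For fixed $\theta$, fitted nonnegative weights therefore beat group averages by a factor of at least order $\ln S$.

## VI. Conclusions

We have determined the minimax approximation error of the grouped predictor of [1] under a floor on group sizes, for bounded and for Lipschitz activity levels. In the Lipschitz case, balanced groups with nonnegative weights match the best linear predictor in up to four context dimensions and lose a power of $S$ from five onward. The results concern worst-case instances with noise-free requests and many users. The constants are large, and no empirical gain is claimed. Sampling noise, a bounded number of content features, and efficient evaluation of (4) for small $\theta$ remain open.

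## Appendix A. Proof of Lemmas 1 and 2

For Lemma 1, let $d_s=\mu(g_s1\{\Sigma>G/2\})$. Since $\Sigma1\{\Sigma>G/2\}\le2(\Sigma-G/4)_+$, we have $\sum_sd_s\le2\Lambda$. Put

$$v_s=\frac G{2N}\sum_{u\in C_s}t_u,\qquad z_s=\frac{G|C_s|}{2N}.$$

These estimate $\mu(g_st)$ and $1$, each with bias at most $d_s$ and total variance at most $G/(2N)$. Hence $\mathbb E\|v_s-\mu(g_st)\|$ and $\mathbb E|z_s-1|$ are both at most $d_s+\sqrt{G/N}$.

Let $y\in\mathcal Y$. If $|C_s|<M$, then $z_s<1/2$, so $[\mu(g_sZ_y)]_+\le1\le2|z_s-1|$. Put $e_s=0$ in this case. Otherwise, let $e_s$ be the centroid of $C_s$ minus the centroid of $\Theta_s$. Then $\mathbb E[\|e_s\|\mid C_s]\le M^{-1/2}$, and the constraint for $\Theta_s$ gives $\langle y,v_s\rangle\le z_s\|e_s\|$. In both cases,

$$[\mu(g_sZ_y)]_+\le\|v_s-\mu(g_st)\|+2|z_s-1|+z_s\|e_s\|.$$

The right side does not depend on $y$. Since $\mathbb Ez_s\le1$, its mean is at most $3d_s+4\sqrt{G/N}$. Summing over $s$ proves Lemma 1.

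For Lemma 2 we use symmetrization and contraction [15]. For independent copies $V_1,\dots,V_r$ of a bounded random vector $V$, independent random signs $\sigma_s$, a fixed bounded set $\mathcal B$ and a 1-Lipschitz function $\phi$,

$$\mathbb E\sup_{y\in\mathcal B}\Big[\mathbb E\phi(\langle y,V\rangle)-\frac1r\sum_s\phi(\langle y,V_s\rangle)\Big]\le2\,\mathbb E\sup_{y\in\mathcal B}\Big\langle y,\frac1r\sum_s\sigma_sV_s\Big\rangle.\tag{9}$$

Take $r=r'$, $V=\mu(gt)$, $\phi(x)=x_+$ and $\mathcal B=\{y:\|y\|\le1,\ |\langle y,\bar t\rangle|\le\vartheta\}$. Writing $V_s=(V_s-\bar t)+\bar t$ bounds the right side by $4\vartheta/\sqrt{r'}$. For $y\in\mathcal Y$, the empirical average on the left is at most $R/r'$. ∎

## Appendix B. Proof of Lemma 3

We first record that, for i.i.d. centered $X_1,\dots,X_n$ and $b\ge0$,

$$\mathbb E\Big(\frac1n\sum_lX_l-b\Big)_+\ge\frac{\mathbb E|X_1|}{4\sqrt{2n}}-b.\tag{10}$$

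Khintchine's inequality [16] states that $\mathbb E|\sum_l\sigma_lx_l|\ge\|x\|/\sqrt2$. Together with symmetrization and Cauchy–Schwarz, it gives

$$2\,\mathbb E\Big|\sum_lX_l\Big|\ge\mathbb E\Big|\sum_l\sigma_lX_l\Big|\ge\sqrt{n/2}\;\mathbb E|X_1|.$$

The positive part of a centered variable has half its mean absolute value, so (10) follows.

*Step 1: Load.* Let $p_u$ be the density of $Y$ given $U_1=u$, and let $p$ be the density of $Y$. Then $g(u)=p_u(Y)/p(Y)$ and $\mathbb Eg(u)=1$. Both densities are Gaussian mixtures over $U_2,\dots,U_n$, and $p$ also mixes over the value $u'$ of $U_1$. Joint convexity of $(x,z)\mapsto x^8/z^7$ gives

$$\mathbb Eg(u)^8=\int\frac{p_u^8}{p^7}\le\frac1N\sum_{u'}e^{28\lambda^2\|t_u-t_{u'}\|^2}\le G.$$

Let $r=\lfloor S/16\rfloor$. The Marcinkiewicz–Zygmund inequality gives

$$\mathbb E(\Sigma_c(u)-r)^8\le Cr^4\,\mathbb E(g(u)-1)^8\le CG^5.$$

Since $r\le G/16$, we have $(\Sigma_c-G/8)_+\le(\Sigma_c-r)^8/(G/16)^7$. This proves Part 1.

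*Step 2: Reduction to the mean of $n$ users.* Fix a unit vector $y$ with $b_y\ge0$, and drop the subscript $y$. Put $\tau=n^{-1}\sum_lt_{U_l}$, $Z^*=\langle y,\tau\rangle$ and $\rho=\mathbb EZ^*_+$. We claim that

$$\theta\mu(|Z|)-b\le2\rho.\tag{11}$$

If $n=1$, this follows from $\theta|Z|+Z\le2Z_+$. If $n\ge2$, then $\theta\le1/16$ and $4\sqrt{2n}\le1/(2\theta)$, so (10) gives $\rho\ge2\theta\mu(|X|)-b$. Therefore $\theta\mu(|Z|)-b\le\theta\mu(|X|)-b/2\le\rho/2$.

*Step 3: Shifting the channel output.* Put $\gamma=\lambda n$, so that $Y=\gamma\tau+\xi$. By exchangeability, $\mu(gt)=\mathbb E[\tau\mid Y]$. In particular,

$$\mathbb E\|\mu(gt)-\bar t\|^2\le1/n.\tag{12}$$

Let $F(Y)=\mathbb E[Z^*\mid Y]=\mu(gZ)$ and $\Psi(x)=\ln\mathbb E[e^{xZ^*}\mid Y]$. Fix $v>0$. By Bayes' formula, replacing $Y$ by $Y+vy$ multiplies the posterior by $e^{\gamma vZ^*}$, up to normalization. Since $\Psi$ is convex and $\Psi(0)=0$,

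$$F(Y+vy)=\Psi'(\gamma v)\ge\Psi(\gamma v)/(\gamma v).$$

Jensen's inequality and $e^{x_+}\le1+e^x$ give

$$\exp\big(\gamma v\,\mathbb E[Z^*_+\mid Y]\big)\le1+e^{\Psi(\gamma v)}\le2e^{\Psi(\gamma v)_+}.$$

Combining the last two displays and averaging over $Y$ yields

$$\mathbb EF(Y+vy)_+\ge\rho-\frac{\ln2}{\gamma v}.\tag{13}$$

*Step 4: Removing the shift.* Let $\omega=\langle y,\xi\rangle$ and $\ell=e^{v\omega-v^2/2}$. The left side of (13) equals $\mathbb E[\ell F(Y)_+]$. On $\{\omega\le4v\}$ we have $\ell\le e^{4v^2}$. On the complement we use $F(Y)_+\le Z^*_++|F(Y)-Z^*|$ and three facts.

- Since $\omega$ is independent of $\tau$, $\mathbb E[\ell Z^*_+1\{\omega>4v\}]=\rho\Pr(\omega>3v)\le\rho/2$.
- As in [11], the posterior mean is at least as accurate as the estimator $\langle y,Y\rangle/\gamma$. Thus $\mathbb E(F(Y)-Z^*)^2\le\gamma^{-2}$.
- $\mathbb E[\ell^21\{\omega>4v\}]=e^{v^2}\Pr(\omega>2v)\le e^{-v^2}\le v^{-2}$.

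By Cauchy–Schwarz,

$$\mathbb E[\ell F(Y)_+]\le e^{4v^2}\mathbb EF(Y)_++\frac\rho2+\frac1{\gamma v}.$$

With (11) and (13), this gives

$$\theta\mu(|Z_y|)-b_y\le4e^{4v^2}\,\mathbb E_g[\mu(gZ_y)]_++\frac8{\gamma v}.\tag{14}$$

By scaling, (14) holds whenever $\|y\|\le1$ and $b_y\ge0$.

*Step 5: Sampling.* Apply Lemma 2 with $\vartheta=n^{-1/2}\ge\theta$, which (12) permits. It gives $\mathbb E\Delta\le C(1+C_1)/\sqrt{nS}$. If $b_y>\vartheta$, the left side of (14) is negative. Hence $\Gamma\le4e^{4v^2}\Delta+8/(\gamma v)$.

Put $x=S/(\lambda^2n)$ and choose $v^2=\ln(1+x)/16$. The inequality $\ln(1+x)\le x/\sqrt{1+x}$ gives

$$\frac{e^{4v^2}}{\sqrt{nS}}=\frac{(1+x)^{1/4}}{\gamma\sqrt x}\le\frac1{\gamma\sqrt{\ln(1+x)}}.$$

Thus $\mathbb E\Gamma\le C(1+C_1)/(\gamma\sqrt{\ln(1+x)})$. Since $\gamma\ge c\sqrt L/\theta^2$ and $x\ge\theta^2S/L$, Part 2 follows. ∎

## Appendix C. Proof of Theorem 1

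### A. Upper Bound

By (3),

$$\sup_{\alpha\in\mathcal A_\theta}\sqrt{\mathcal E(\mathcal P,\alpha)}=\max_{y\in\mathcal Y}\{\theta\mu(|Z_y|)-b_y\}=\Gamma.$$

If $S<16$, a single group gives $\Gamma^2\le\theta^2\le16\Phi(\theta)$.

Let $S\ge16$ and $\theta\ge\theta_0:=S^{-1/2}$. Run Algorithm 1 on the channel profiles alone. Lemmas 1 and 3 and $N\ge G^3$ give $\mathbb ER\le C\le C\theta\sqrt S$. Hence $\mathbb E\Gamma\le C\sqrt{\Phi(\theta)}$, and some outcome satisfies the same bound.

For $\theta<\theta_0$, use the partition obtained for $\theta_0$. Since $b_y\ge0$,

$$\theta\mu(|Z_y|)-b_y\le(\theta/\theta_0)\big(\theta_0\mu(|Z_y|)-b_y\big).$$

By (6), $\Phi(\theta_0)\le C\theta_0^2/S$. The error is therefore at most $C\theta^2/S\le C\Phi(\theta)$.

### B. A Family of Instances

Let $I=J=2k$, and let $\chi_i$ be the $i$-th unit vector. Give user $u$ the preference $w_u=(\epsilon_u,-\epsilon_u)\ln3$, where $\epsilon_u\in\{-1,0,1\}^k$. Then

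$$t_u=(2k)^{-1/2}\big[\tfrac12\mathbf 1+\tfrac14(\epsilon_u,-\epsilon_u)\big].$$

For a unit vector $q\in\mathbb R^k$ and a real number $\beta$, the vector $y=\sqrt{2k}\,[2(q,-q)-(\beta/k)\mathbf 1]$ satisfies

$$Z_y(u)=\langle q,\epsilon_u\rangle-\beta,\qquad\|y\|^2=16k+4\beta^2.\tag{15}$$

Divide the users into $T\le N$ *types* whose sizes differ by at most one. Each type then holds a fraction between $1/(2T)$ and $2/T$ of the users. Give each type an independent uniform vector $\epsilon\in\{-1,1\}^k$.

Let $T\ge400k$. Apply (9) with $\phi(x)=|x|$ on the unit ball. Its right side is at most $2\sqrt{k/T}\le0.1$. By the inequalities of Khintchine and Markov, with probability greater than $1/2$ the average of $|\langle q,\epsilon\rangle|$ over types is at least $1/2$ for every unit $q$. On this event,

$$\mu(|\langle q,\epsilon\rangle|)\ge1/4\quad\text{for every unit }q.\tag{16}$$

### C. Lower Bound

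Put

$$k_0=L/\theta^2,\quad k=\lceil2\cdot10^6\,k_0\ln(1+S/k_0)\rceil,\quad m=\lceil400k/L\rceil,\quad T=2Gm.$$

Since $1/2\le k_0\ln(1+S/k_0)\le S$, we have $\theta^2/k\asymp\Phi(\theta)$ and $400k\le T\le CGS$.

Take a $1/2$-net of the unit sphere with at most $5^k$ points. By Hoeffding's inequality, the probability that the mean sign vector of some $m$ types has inner product above $\sqrt{10L}$ with some net point is at most

$$(2eG)^m5^ke^{-5mL}\le e^{-1.5mL}<1/2.$$

We may therefore fix signs such that (16) holds and the mean of any $m$ types has norm at most $\sqrt{40L}$.

Consider any admissible partition, and let $\bar\epsilon_s$ be the mean of $\epsilon$ over $\Theta_s$. Each type makes up a fraction at most $2G/T=1/m$ of $\Theta_s$. A probability vector with entries at most $1/m$ is a mixture of uniform distributions on $m$-sets. Hence $\|\bar\epsilon_s\|^2\le40L$.

We claim that some unit vector $q$ satisfies

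$$\beta:=\max_s|\langle q,\bar\epsilon_s\rangle|\le\theta/24.\tag{17}$$

If $S<k_0$, then $k>S$, and we take $q$ orthogonal to every $\bar\epsilon_s$.

If $S\ge k_0$, then $k\ge k_0$, and we follow [12]. Let $\xi$ be standard Gaussian in $\mathbb R^k$ and put $x^2=2\ln(1+S/k)$. Šidák's inequality [17] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus

$$\Pr\Big(\max_s|\langle\xi,\bar\epsilon_s\rangle|\le x\sqrt{40L}\Big)\ge(1-e^{-x^2/2})^S=(1+k/S)^{-S}\ge e^{-k}.$$

The Chernoff bound gives $\Pr(\|\xi\|^2\le k/25)\le(e/25)^{k/2}<e^{-k}$. So some $\xi$ in the first event has $\|\xi\|^2>k/25$. For $q=\xi/\|\xi\|$,

$$\beta^2\le2000L\ln(1+S/k_0)/k\le\theta^2/1000,$$

which proves (17).

For these $q$ and $\beta$, the vector $y$ in (15) satisfies all the group constraints. Take $\alpha(u)=1+\theta\operatorname{sgn}\langle q,\epsilon_u\rangle$. Since $\mu(\epsilon)$ is a convex combination of the $\bar\epsilon_s$,

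$$\mu(\alpha Z_y)=\langle q,\mu(\epsilon)\rangle+\theta\mu(|\langle q,\epsilon\rangle|)-\beta\mu(\alpha)\ge\theta/4-3\beta\ge\theta/8.$$

Applying (3) to $y/\|y\|$ gives $\mathcal E\ge\theta^2/(64\cdot17k)\ge c\,\Phi(\theta)$. This argument needs only $N\ge T$, and its $\alpha$ is constant on each type. ∎

## Appendix D. Proof of Theorem 2

### A. Upper Bound

Use the profiles of Section III-D. For large $S$, Table I gives $j_0\le j_1\le CL$, $n_j\le S$, $\sum_jr_j\le S/128$ and $1/S\le\theta\le1$. Thus there are at most $S/8$ profiles. Also, $2^{-j_0}\asymp S^{-1/D}$.

*Step 1: Load.* The profiles at level $j_0$ have total load at most $9T_{j_0}\le S/16$.

For the other levels we use a Chernoff bound. If $V$ is a sum of independent variables in $[0,B]$, with mean $\bar V$, and $x\ge e\bar V$, then

$$\mathbb E(V-x)_+\le B(e\bar V/x)^{x/B}.\tag{18}$$

This follows from $z_+\le e^{sz}/s$ and $\mathbb Ee^{sV}\le\exp(\bar V(e^{sB}-1)/B)$, with $s=B^{-1}\ln(x/\bar V)$.

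At a given user, the load of the levels $j_0<j\le j_1$ is a sum of independent terms $h_Q(u)/n_j\le9T_j/n_j$, with mean $\sum_jr_j$. Take $x=S/16$.

- For $D=3,4$, we may use $B=9S^{0.9}$, and $e\bar V/x\le e/8$.
- For $D\ge5$, we may use $B=9S/H$. Then $x/B=4/\eta$ and $e\bar V/x\le CLS^{-\eta}$.

In both cases (18) is at most $S^{-2}$ for large $S$. Adding Part 1 of Lemma 3 gives $\mathbb E\Lambda\le CS^{-2}$. Since $N\ge S^7$, Lemmas 1 and 3 yield

$$\mathbb ER\le CS^{-2},\qquad\mathbb E\Gamma\le C\sqrt{\Phi(\theta)}.\tag{19}$$

*Step 2: One level.* Let $A_j(y)=\sum_Q|\mu(1_QX_y)|\le1$, where the sum is over the cubes at level $j$. For $j_0<j\le j_1$, we find numbers $K_j$ and random variables $\Gamma_j\ge0$ such that

$$A_j(y)\le K_jb_y+\Gamma_j\ \text{ for all }y\in\mathcal Y,\qquad\sum_j2^{1-j}K_j\le\tfrac14.\tag{20}$$

Put $\tilde X_Q=\mu(h_QX_y)$. By (7), under $\nu_j$ this variable has mean $0$ and mean absolute value $\frac89A_j(y)$. A level-$j$ profile $g$ satisfies

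$$\mu(gZ_y)=\frac1{n_j}\sum_l\tilde X_{Q_l}-b_y,\qquad\mathbb E\|\mu(gt)-\bar t\|^2\le\frac1{n_j}.$$

Below, $\Delta_j$ is the quantity of Lemma 2 for the level-$j$ profiles and a value $\vartheta_j\ge n_j^{-1/2}$. We always have $K_j\ge1/\vartheta_j$, so the first inequality in (20) is trivial when $b_y>\vartheta_j$. Assume from now on that $b_y\le\vartheta_j$.

*Case $D=3,4$.* Take $\vartheta_j=n_j^{-1/2}$. By (10), $\Delta_j\ge A_j(y)/(7\sqrt{n_j})-b_y$. So we may set $K_j=7\sqrt{n_j}$ and $\Gamma_j=K_j\Delta_j$. Lemma 2 gives

$$\mathbb E\Gamma_j\le28/\sqrt{r_j}+7\sqrt{n_j}\,\mathbb ER/r_j.\tag{21}$$

By (19), this is at most $C(j-j_0)/\sqrt S$. Hence

$$\sum_j2^{1-j}\,\mathbb E\Gamma_j\le CS^{-1/2-1/D}.\tag{22}$$

Since $\sqrt{T_j}\le4^j$, we have $\sum_j2^{1-j}K_j\le C(2^{j_1}S^{-0.45}+2^{-j_0})$. This tends to zero because $5/12<0.45$.

*Case $D\ge5$.* Take $\vartheta_j=\sqrt{\eta L/n_j}$. For large $S$, we have $S^{-1/2}\le n_j^{-1/2}\le\vartheta_j\le1$. Define

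$$\psi(Q)=\tfrac12\big(\operatorname{sgn}\tilde X_Q-\mathbb E_{\nu_j}\operatorname{sgn}\tilde X\big),\qquad\ell=\prod_{l=1}^{n_j}\big(1+\vartheta_j\psi(Q_l)\big).$$

The function $\psi$ is centered and $|\psi|\le1$. Hence $\ell\ge0$, and independence gives

$$\mathbb E_g[\ell\,\mu(gZ_y)]=\tfrac49\vartheta_jA_j(y)-b_y.$$

Hoeffding's lemma gives $\mathbb E\ell^{100}\le\exp(5000n_j\vartheta_j^2)=S^{1/2}$. Since $[\mu(gZ_y)]_+\le1$, Hölder's inequality bounds $\mathbb E_g[\ell\,\mu(gZ_y)]$ by $S^{0.005}\Delta_j^{0.99}$. So we may set $K_j=3/\vartheta_j$ and $\Gamma_j=K_jS^{0.005}\Delta_j^{0.99}$.

Lemma 2 and (19) give $\mathbb E\Delta_j\le C\vartheta_j/\sqrt{r_j}$. By Jensen's inequality,

$$\mathbb E\Gamma_j\le CS^{0.005}\vartheta_j^{-0.01}r_j^{-0.495}\le CS^{-0.48},$$

and therefore

$$\sum_j2^{1-j}\,\mathbb E\Gamma_j\le CS^{-0.48-1/D}.\tag{23}$$

Finally, $K_j\le C(\sqrt{T_j/(SL)}+1)$, so $\sum_j2^{1-j}K_j\le C(\sqrt{c_1}+2^{-j_0})$ with $C$ independent of $c_1$. Fix $c_1$ so that this is at most $1/4$ for large $S$. This completes the proof of (20).

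*Step 3: Summing the levels.* Let $\alpha(u)=\phi(\zeta_u)$ belong to $\mathcal A_{\rm Lip}$, and let $y\in\mathcal Y$. Let $\alpha^{(j)}(u)$ be the infimum of $\phi$ over the level-$j$ cube containing $\zeta_u$.

At level $j_0$, (7) gives

$$\mu(1_QZ_y)=(\mu(Q)+\kappa_{j_0})\,\mu(h_QZ_y)+\kappa_{j_0}b_y.$$

Since $0\le\alpha^{(j_0)}-\frac12\le1$,

$$\mu(\alpha^{(j_0)}Z_y)\le-\frac{b_y}2+\sum_Q[\mu(1_QZ_y)]_+\le-\frac38b_y+2R.\tag{24}$$

The increment $\alpha^{(j)}-\alpha^{(j-1)}$ lies in $[0,2^{1-j}]$ and is constant on level-$j$ cubes. Since $Z_y\le X_y$,

$$\mu\big((\alpha^{(j)}-\alpha^{(j-1)})Z_y\big)\le2^{1-j}A_j(y).$$

The remainder $\alpha-\alpha^{(j_1)}$ lies in $[0,\theta/8]$, so

$$\mu\big((\alpha-\alpha^{(j_1)})Z_y\big)\le(b_y+\Gamma)/8.$$

Add these bounds and use (20). The coefficient of $b_y$ is at most $-\frac38+\frac14+\frac18=0$. Therefore

$$\sup_{\alpha\in\mathcal A_{\rm Lip}}\sqrt{\mathcal E(\mathcal P,\alpha)}\le2R+\sum_j2^{1-j}\Gamma_j+\Gamma/8.\tag{25}$$

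For $D\le2$ we have $\theta\asymp S^{-1/D}$, and for $D=3,4$ we have $\theta\asymp S^{-5/12}$. In each case (6) gives $\Phi(\theta)\le CS^{-1-2/D}$. By (19) and (22), the mean of (25) is at most $CS^{-1/2-1/D}$.

For $D\ge5$ we have $\theta\asymp(SL)^{-1/(D-2)}$. Then $\theta^2S/L\ge S^{1/4}$ for large $S$, so $\Phi(\theta)\asymp\theta^4/L^2$, which is the rate in (8). The term (23) is of smaller order than $\sqrt{\Phi(\theta)}$, because $0.48+1/D>2/(D-2)$ for every $D\ge5$. So is $\mathbb ER$.

In all cases, some outcome makes (25) at most its mean.

### B. Lower Bound

Suppose that $\theta\le1/2$ and $T\le(2\theta)^{-D}$. Then $T$ types can be placed at distinct points of a grid of spacing $2\theta$ in $[0,1]^D$. Any $\alpha\in\mathcal A_\theta$ that is constant on types is 1-Lipschitz on these points. By Lipschitz extension and truncation, it belongs to $\mathcal A_{\rm Lip}$. We call this the *grid placement*.

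Let $D\ge5$. Use the instance of Appendix C with $G=S$ and $\theta=c_2(SL)^{-1/(D-2)}$. There $k\le CL^2/\theta^2$, so $T\le CSL/\theta^2$. This is at most $(2\theta)^{-D}$ if $c_2$ is small enough, and $T\le S^7\le N$ for large $S$. With the grid placement, every balanced partition has error at least $c\,\Phi(\theta)\ge c\,\theta^4/L^2$ on $\mathcal A_{\rm Lip}$, as required.

For $D\le4$, the lower bound is Part 2 of Theorem 3, proved below. ∎

## Appendix E. Proof of Theorem 3

*Part 1.* Take $T=8S$ types, $\theta=T^{-1/D}/2$, and the grid placement. Fix a partition, and let $N_{s,l}$ count the users of type $l$ in $\Theta_s$. Give each type an independent random sign, and let $\sigma_u$ be the sign of the type of $u$. Then

$$\mathbb E\sum_s\Big|\sum_{u\in\Theta_s}\sigma_u\Big|\le\Big(S\sum_{s,l}N_{s,l}^2\Big)^{1/2}\le\Big(\frac{2SN^2}T\Big)^{1/2}=\frac N2.$$

Fix signs for which the sum is at most $N/2$. Within each group, pair users of opposite signs as far as possible. At least $N/2$ users are paired.

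Use (15) with $k=1$, $q=1$ and $\beta=0$, taking $\epsilon_u=\sigma_u$ for paired users and $\epsilon_u=0$ otherwise. Then $Z_y$ sums to zero on every group, while $\alpha=1+\theta\sigma$ gives $\mu(\alpha Z_y)\ge\theta/2$. Hence $\mathcal E^\pm\ge\theta^2/64$.

*Part 2.* Take $k=S+2$, $T=400k$, $\theta=T^{-1/D}/2$, signs satisfying (16), and the grid placement. With $\beta=0$, orthogonality of the vector $y$ in (15) to $V$ and to $\bar t$ imposes at most $S+1$ linear conditions on $q$. Choose a unit solution, and let $\alpha=1+\theta\operatorname{sgn}\langle q,\epsilon\rangle$. Then $\mu(\alpha Z_y)\ge\theta/4$, so the squared distance is at least $\theta^2/(256k)\ge cS^{-1-2/D}$.

*Part 3.* For unrestricted sizes, let $j$ be the largest level with $T_j\le S/2$. Draw $r=\lfloor S/2\rfloor$ independent uniform users, and make each drawn user a group. Group the other users by their level-$j$ cubes.

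Every nonempty cube is a union of groups, so $\mu(\alpha^{(j)}Z_y)\le0$ on $\mathcal Y$. Thus $\mu(\alpha Z_y)\le2^{-j}\mu((Z_y)_+)$. Since $Z_y\le0$ at the drawn users, (9) gives $\mathbb E\max_{y\in\mathcal Y}\mu((Z_y)_+)\le2/\sqrt r$. Some outcome therefore has $\mathcal E\le CS^{-1-2/D}$ on $\mathcal A_{\rm Lip}$.

For real weights, let $j$ be the largest level with $2^j\le S^2$. Run Algorithm 1 with $G=S$ on the cube profiles at level $j_0$ and on $r_j=\lfloor S/128\rfloor$ level-$j$ profiles with $n_j=T_j\le S^{2D}$. By (18) with $B=9$, the mean overload is exponentially small in $S$. Lemma 1 and $N\ge S^{2D+7}$ give $\mathbb ER\le CS^{-D-2}$.

The derivation of (21) does not depend on $D$. It gives $A_j(y)\le7\sqrt{n_j}\,b_y+\Gamma_j$ with $\mathbb E\Gamma_j\le C/\sqrt S$. The dual vectors for $\mathcal E^\pm$ lie in $\mathcal Y$ and have $b_y=0$. For them, (24) yields

$$\mu(\alpha Z_y)\le2R+2^{-j_0}\Gamma_j+2^{-j}.$$

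The right side has mean at most $CS^{-1/2-1/D}$, which proves the claim.

*Part 4.* Use the instance in (15) with every vector of $\{-1,1\}^k$ held by equally many users. If $\Theta_s$ holds a fraction $\pi_s$ of the users, Jensen's inequality gives

$$e^{\|\bar\epsilon_s\|^2}\le\pi_s^{-1}\mu\big(e^{\langle\bar\epsilon_s,\epsilon\rangle}\big)\le\pi_s^{-1}e^{\|\bar\epsilon_s\|^2/2}.$$

Hence

$$\sum_s\pi_s\|\bar\epsilon_s\|^2\le2\sum_s\pi_s\ln(1/\pi_s)\le2\ln S\le k/2.$$

So some coordinate $i$ satisfies $\sum_s\pi_s\bar\epsilon_{s,i}^2\le1/2$. Take $\alpha(u)=1+\theta\epsilon_{u,i}$, so that $a_s=1+\theta\bar\epsilon_{s,i}$. Let $q$ be the $i$-th unit vector and $\beta=0$. The inner product of $y$ with the error vector in (2) is

$$\theta\Big(1-\sum_s\pi_s\bar\epsilon_{s,i}^2\Big)\ge\theta/2.$$

Since $\|y\|^2=16k$, the normalized MSE is at least $\theta^2/(64k)$. ∎
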